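\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\sig}{{\sigma}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{var}}}

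\begin{document}
\title[The functional CLT without the variance condition]{The functional CLT for $\rho$-mixing triangular arrays: an exact replacement for the variance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $\rho$-mixing triangular arrays with $\sum_j\rho(2^j)<\infty$ which satisfy the Lindeberg condition, the CLT of Utev and the functional CLT of Merlev\`ede, Peligrad and Utev assume that the individual variances add up to $O(\sig_n^2)$, where $\sig_n^2$ is the variance of the row sum. We replace this assumption by
$\int_0^\infty\ln\big(1+\sum_j\bbP(|\xi_{j,n}|>x)\big)dx=o(\sig_n)$.
Thus, at this mixing rate, the Lyapunov condition alone implies the functional CLT, and for uniformly bounded arrays it is enough that $\sig_n/\ln n\to\infty$. The order $\ln n$ cannot be lowered even under exponential mixing. More generally, fix a dyadically summable bound on $\rho$, the variances $\sig_n^2$ and Lindeberg-type bounds on the marginal tails. We find a necessary and sufficient condition for all arrays with these data to obey the CLT, or the functional CLT. The main tool is a maximal inequality in terms of the true variance, which we prove by alternately projecting on the past and on the future.
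\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Let $\{\xi_{j,n}:1\leq j\leq n\}$ be a triangular array of centered, square integrable real random variables. Put $S_{k,n}=\sum_{j\leq k}\xi_{j,n}$ and $S_n=S_{n,n}$, and suppose that $\sig_n^2=\var(S_n)>0$. The array obeys the central limit theorem (CLT) if $S_n/\sig_n$ is asymptotically standard normal. It obeys the functional CLT if the random functions
$$
W_n(t)=\sig_n^{-1}S_{v_n(t),n},\qquad v_n(t)=\min\{1\leq k\leq n:\var(S_{k,n})\geq t\sig_n^2\},\qquad t\in[0,1],
$$
converge in distribution to a standard Brownian motion. For independent summands both follow from the Lindeberg condition
\begin{equation}\label{Lind}
\sum_{j=1}^n\bbE\big[\xi_{j,n}^2\bbI(|\xi_{j,n}|>\ve\sig_n)\big]=o(\sig_n^2)\quad\text{for every }\ve>0.
\end{equation}

For $\rho$-mixing summands (see \eqref{rho def}) the classical assumption is Ibragimov's condition \cite{Ibr},
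\begin{equation}\label{Ibr}
\sum_j\rho(2^j)<\infty,
\end{equation}
which is essentially optimal for stationary sequences with finite variance \cite{Br1987}. Utev \cite[Theorem 4.1]{Utev} proved the CLT for arrays under \eqref{Lind}, \eqref{Ibr} and the \emph{variance condition}
\begin{equation}\label{VarCond}
\sum_{j=1}^n\var(\xi_{j,n})=O(\sig_n^2).
\end{equation}
The functional CLT under the same three assumptions is due to Merlev\`ede, Peligrad and Utev \cite[Theorem 4.1]{MPU}. Condition \eqref{VarCond} rules out substantial cancellation between the summands. For example, if their variances are bounded away from zero, it forces $\sig_n^2$ to grow at least linearly.

The variance condition can be dropped under stronger assumptions on the dependence. For the CLT this is the case when \eqref{Ibr} is supplemented by $\rho(1)<1$ (see \cite{Utev} and \cite[Theorem 4.2]{PS}), and for $\phi$-mixing arrays \cite{UtevPhi}. Janson \cite{Jan} gave a martingale proof for $m$-dependent arrays, and asked about extensions to mixing arrays \cite[Problem 1.3]{Jan}. Hafouta \cite{Haf} looked for an alternative to \eqref{VarCond} in the functional CLT for $\rho$-mixing arrays, with slowly growing variances in mind. His theorem uses a rate slightly faster than \eqref{Ibr}, and it assumes an inequality which bounds an $L^p$-norm of the maximal partial sum by the standard deviations of the partial sums. For sublinear variances this inequality is verified in \cite{Haf} by means of $\phi$-mixing coefficients, using \cite[Theorem 6.17]{PelBook}. The recent CLT rates for bounded mixing sequences with arbitrary variance growth in \cite[Section 5.2]{WH} and \cite[Section 5.1]{HL} likewise rely on $\phi$- or $\psi$-mixing. For slowly mixing sequential dynamical systems, a polynomial lower bound on the variance is used in \cite{FW} and is shown there to be essentially sharp.

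In this paper we determine what has to replace \eqref{VarCond} when only bounds on the $\rho$-mixing coefficients and on the marginal tails are available. Here is a special case of the main result.

\begin{theorem}\label{IntroThm}
Suppose that \eqref{Lind} and \eqref{Ibr} hold and that
\begin{equation}\label{LogCond}
\int_0^\infty\ln\Big(1+\sum_{j=1}^n\bbP(|\xi_{j,n}|>x)\Big)dx=o(\sig_n).
\end{equation}
Then the array obeys the CLT and the functional CLT.
\end{theorem}

\begin{corollary}\label{IntroCor}
Under \eqref{Ibr}, the CLT and the functional CLT hold in each of the following cases.
\vskip0.1cm
(i) The Lindeberg condition holds and $\sum_j\bbE|\xi_{j,n}|^p=O(\sig_n^p)$ for some $p>0$. In particular, the Lyapunov condition $\sum_j\bbE|\xi_{j,n}|^p=o(\sig_n^p)$ for some $p>2$ is sufficient by itself.
\vskip0.1cm
(ii) $\|\xi_{j,n}\|_{L^\infty}\leq K_n$ and $K_n\ln n=o(\sig_n)$.
\vskip0.1cm
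On the other hand, for all $c,B>0$ there is a centered sequence $(\xi_j)$ with $|\xi_j|\leq1$, $\rho(k)\leq e^{-c(k-1)}$ and $\sig_n\geq B\ln n$ for all large $n$, which does not obey the CLT.
\end{corollary}

The case $p=2$ of (i) is \cite[Theorem 4.1]{MPU}, which we do not use. The Lyapunov case shows that in \cite[Corollary 1.2 (ii)]{Haf} the $\phi$-mixing assumption can be removed and the rate can be relaxed to \eqref{Ibr}. For uniformly bounded arrays the critical size of $\sig_n$ is $\ln n$, and it is the same for all mixing rates between \eqref{Ibr} and the exponential one.

The general result, Theorem \ref{Main}, is an equivalence. For each mixing rate satisfying \eqref{Ibr} we replace the logarithm in \eqref{LogCond} by an explicit function of the rate. The resulting condition is necessary and sufficient for the CLT to hold for \emph{all} arrays with that rate, with given variances and with given Lindeberg-type bounds on the tails. A result of a similar form for stationary $\alpha$-mixing sequences is the quantile condition of Doukhan, Massart and Rio \cite{DMR}, together with Bradley's converse \cite{Br1997}. The condition is not necessary for an individual array. In particular, we do not recover the $\phi$-mixing results above, in which $\sig_n$ may diverge arbitrarily slowly.

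We also prove a maximal inequality of the kind assumed in \cite{Haf} for every array satisfying \eqref{Ibr}, with an explicit additive term (Theorem \ref{MaxThm}). Finally, we show that no slower mixing rate can take the place of \eqref{Ibr} in Theorem \ref{IntroThm}, even for bounded arrays satisfying \eqref{VarCond} (Theorem \ref{RateThm}).

\subsection{Outline of the proof: alternating projections}
Moment bounds for $\rho$-mixing sums are usually built up from short blocks to long ones, as in \cite{Shao, MPU}, and this is how the sum of the individual variances enters. We go in the opposite direction and recover the partial sums from the total sum. Fix a row and write $S_n=S_k+Z_k+Y_k$, where $Z_k$ is the sum over the gap $k<j<k+m$. Let $P$ and $Q$ be the conditional expectations given the variables before and after the gap. Then
$$
S_k=P(S_n-Z_k)-PY_k,\qquad Y_k=Q(S_n-Z_k)-QS_k,
$$
and if $\rho(m)<1$ we can iterate to get
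\begin{equation}\label{Series}
S_k=(P-PQ+PQP-\cdots)(S_n-Z_k).
\end{equation}
Such series are classical in Hilbert space geometry (see \cite[\S12]{Aro}). Our task is to estimate \eqref{Series} for all $k$ simultaneously, although $P$ and $Q$ move with $k$.

The term $PS_n$ is the Doob martingale of $S_n$, which is also the approximating martingale in \cite{Jan}. The key observation is that, under \eqref{Ibr} and for large $m$, each further projection contracts a quadratic variation norm of the whole sequence indexed by $k$. Hence the other terms containing $S_n$ are uniformly small compared with $\sig_n$. The terms containing $Z_k$ decay geometrically in $L^2$, so a value which is exceeded about $y$ times in the row matters only in the first $O(\ln y)$ of them. This leads to \eqref{LogCond}. To get the exact condition for every rate we change the length of the gap from one projection to the next.

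The converse is based on rare excursions of the partial sums. All of them return to their starting point except for the longest ones, which therefore carry the entire variance. The shorter excursions serve to hide the longer ones from an observer who sees only one side of a gap.

\section{Preliminaries and main results}
All arrays are centered and square integrable, and $\sig_n>0$ for large $n$. We write $\|\cdot\|_p$ for the $L^p$-norm. The step function $v_n$ is redefined at its jumps so as to be right continuous, and $W_n$ is viewed as a random element of the Skorokhod space $D[0,1]$.

\subsection{$\rho$-mixing arrays, rates and profiles}
For two $\sig$-algebras $\cG$ and $\cH$, let $\rho(\cG,\cH)$ be the supremum of the correlations between functions in $L^2(\cG)$ and $L^2(\cH)$. The $\rho$-mixing coefficients of the array are
\begin{equation}\label{rho def}
\rho(m)=\sup_n\sup_k\rho\big(\sig\{\xi_{j,n}:j\leq k\},\,\sig\{\xi_{j,n}:j\geq k+m\}\big),\qquad m\geq1.
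\end{equation}
The same notation is used for a single row or a single sequence.

\begin{definition}
A \emph{rate} is a non-increasing function $r:\bbN\to[0,1]$ such that $r(1)=1$ and $\sum_tr(2^t)<\infty$. Set $\bar r(0)=1$, and for integers $u\geq1$ and real $y\geq0$ set
$$
\bar r(u)=\min\{r(m_1)\cdots r(m_i):\ i\geq1,\ m_1+\dots+m_i\leq u\},\qquad L(y)=\min\{u\geq0:\ y\,\bar r(u)\leq1\}.
$$
\end{definition}

An array satisfies \eqref{Ibr} if and only if $\rho\leq r$ for some rate $r$. The normalization $r(1)=1$ means that nothing is assumed about $\rho(1)$. As recalled above, if $\rho(1)<1$ then the CLT needs no substitute for \eqref{VarCond}.

The function $\bar r$ is non-increasing, $\bar r\leq r$ on $\bbN$, and $\bar r(u+v)\leq\bar r(u)\bar r(v)$. Hence $\bar r$ decays at least exponentially, and
\begin{equation}\label{Llog}
L(y)=0\ \text{ for }y\leq1,\qquad L(y)\leq C_r\ln(1+y)\ \text{ for all }y\geq0.
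\end{equation}

\begin{definition}
A \emph{profile} is a non-increasing, right continuous function $N:[0,\infty)\to[0,\infty)$ with $\int_0^\infty xN(x)dx<\infty$. A row $\xi_1,\dots,\xi_n$ is \emph{dominated} by $N$ if $\sum_j\bbP(|\xi_j|>x)\leq N(x)$ for all $x\geq0$. When equality holds, $N$ is \emph{the profile of the row}. Given a rate $r$, we set
$$
H(N)=\int_0^\infty L(N(x))\,dx,\qquad \Gamma_p(N)=\Big(\int_0^\infty px^{p-1}\min(1,N(x))\,dx\Big)^{1/p}.
$$
\end{definition}

Since $\Gamma_p(N)$ is the $L^p$-norm of a random variable with tail $\min(1,N)$, it is non-decreasing in $p$. By Lemma \ref{Prof} below, if $N_n$ is the profile of the $n$-th row then the Lindeberg condition is equivalent to $\Gamma_2(N_n)=o(\sig_n)$.

\subsection{A necessary and sufficient condition: the general result}

\begin{theorem}\label{Main}
Let $r$ be a rate, let $s_n>0$, and let $N_n\leq n$ be profiles with $\Gamma_2(N_n)=o(s_n)$. Call an array, with $n$ ranging over an infinite subset of $\bbN$, admissible if $\rho\leq r$, its $n$-th row is dominated by $N_n$, and $\sig_n=s_n$. Then the following are equivalent:
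\begin{enumerate}
\item $H(N_n)=o(s_n)$;
\item every admissible array obeys the functional CLT;
\item every admissible array obeys the CLT.
\end{enumerate}
\end{theorem}

\begin{example}\label{Ex}
\,
\begin{enumerate}
\item If $r(k)\geq e^{-ck}$ for some $c>0$ and all $k$, then $L(y)\geq c^{-1}\ln y$ for $y\geq1$. Therefore
$$
C_r^{-1}H(N)\leq\int_0^\infty\ln(1+N(x))dx\leq cH(N)+\Gamma_1(N),
$$
and for all these rates the exact condition is $\int_0^\infty\ln(1+N_n(x))dx=o(s_n)$.
\vskip0.1cm
\item For the same rates and $N_n(x)=ne^{-x^\gamma}$, $\gamma>0$, the condition reads $s_n/(\ln n)^{1+1/\gamma}\to\infty$, whereas the Lindeberg condition only requires $s_n/(\ln n)^{1/\gamma}\to\infty$.
\vskip0.1cm
\item Arrays bounded by $1$ correspond to $N_n=n\bbI_{[0,1)}$, and the condition reads $s_n/L(n)\to\infty$. We have $L(n)\asymp\ln n$ for the rates in (1), and $L(n)\sim(\ln n)^{1/\gamma}$ for $r(k)=e^{1-k^\gamma}$ with $\gamma>1$.
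\vskip0.1cm
\item If $r(m)=0$ for some $m$, then $L\leq m$ and $H\leq m\Gamma_1$. So the Lindeberg condition suffices, in agreement with \cite[Theorem 1.1]{Jan}.
\end{enumerate}
\end{example}

\subsection{Martingale approximation and a maximal inequality}
The sufficiency part of Theorem \ref{Main} rests on the following non-asymptotic estimates.

\begin{theorem}\label{MaxThm}
Let $r$ be a rate, and let $\xi_1,\dots,\xi_n$ be centered, dominated by a profile $N$, and such that $\rho\leq r$. Put $S_k=\xi_1+\dots+\xi_k$. Then for every $\ve>0$,
\begin{equation}\label{MartApp}
\Big\|\max_{k\leq n}\big|S_k-\bbE[S_n|\xi_1,\dots,\xi_k]\big|\Big\|_2\leq\ve\|S_n\|_2+C_{r,\ve}\big(H(N)+\Gamma_2(N)\big),
\end{equation}
and for every $p\in[2,\infty)$,
\begin{equation}\label{MaxIneq}
\Big\|\max_{k\leq n}|S_k|\Big\|_p\leq C_{r,p}\big(\|S_n\|_2+H(N)+\Gamma_p(N)\big).
\end{equation}
The constants depend only on their subscripts.
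\end{theorem}

For instance, if $|\xi_j|\leq K$ then $\|\max_k|S_k|\|_p\leq C(\|S_n\|_2+K\ln(1+n))$. The term $H(N)$ cannot be replaced by one of smaller order, see Remark \ref{SharpMax}. Applied to segments of a row, \eqref{MaxIneq} gives the inequality \cite[(1.3)]{Haf} with a constant $b_n$ and with $w_n=C(H(N_n)+\Gamma_p(N_n))$.

\subsection{On the mixing rate}

\begin{theorem}\label{RateThm}
Let $r:\bbN\to[0,1]$ be non-increasing with $\sum_tr(2^t)=\infty$. Then there is an array of symmetric $\{0,\pm1\}$-valued random variables with $\rho\leq r$ and $\sig_n\to\infty$, which satisfies \eqref{Lind}, \eqref{VarCond} and \eqref{LogCond}, and for which $\bbP(S_n=0)\geq\frac14$ for all $n$.
\end{theorem}

\section{Alternating projections}\label{Sec Alt}
In this section we fix a rate $r$ and a row as in Theorem \ref{MaxThm}, and we write $H=H(N)$ and $\Gamma_p=\Gamma_p(N)$. Put $\xi_j=0$ for $j\notin[1,n]$. For $k\in\bbZ$ let
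$$
S_k=\sum_{j\leq k}\xi_j,\quad\cF_k=\sig\{\xi_j:j\leq k\},\quad\cG_k=\sig\{\xi_j:j\geq k\},\quad P_k=\bbE[\,\cdot\,|\cF_k],\quad Q_k=\bbE[\,\cdot\,|\cG_k].
$$
For centered $f\in L^2(\cF_k)$ and $g\in L^2(\cG_{k+m})$ we have
\begin{equation}\label{Contr}
\|Q_{k+m}f\|_2\leq r(m)\|f\|_2,\qquad\|P_kg\|_2\leq r(m)\|g\|_2.
\end{equation}

\subsection{A contraction property}
We call $f=(f_k)_{k\in\bbZ}$ a \emph{forward sequence} if each $f_k$ is centered and belongs to $L^2(\cF_k)$. \emph{Backward sequences} are defined with $\cG_k$ in place of $\cF_k$. Set
$$
\vn{f}=\sup_{l\geq1}\ \sup_{k_0<\dots<k_l}\Big(\sum_{i=0}^{l-1}\|f_{k_{i+1}}-f_{k_i}\|_2^2\Big)^{1/2},\qquad\theta(m)=3\sum_{t\geq0}r(m+2^t-1).
$$
The quantity $\vn{f}$ is invariant under shifts of the index. By dominated convergence, $\theta(m)$ decreases to $0$ as $m\to\infty$.

\begin{proposition}\label{Key}
Let $m\geq1$. Suppose that $f$ is a forward sequence and $g_k=Q_{k+m}f_k$, or that $f$ is a backward sequence and $g_k=P_{k-m}f_k$. If $\vn{f}<\infty$, then
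$$
\vn{g}\leq\theta(m)\vn{f}\qquad\text{and}\qquad\Big\|\sup_k|g_k|\Big\|_2\leq\theta(m)\vn{f}.
$$
\end{proposition}

\begin{proof}
The two cases differ by a reversal of time, so we treat the first one. We may assume that $\vn{f}\leq1$. Write $r_t=r(m+2^t-1)$.

We decompose $f_k$ into dyadic increments whose distance from $k$ is comparable to their length. For $j\in\bbZ$ let $j'=j-1$ if $j$ is odd and $j'=j-2$ if $j$ is even. For $t\geq0$ set
$$
w_{t,j}=f_{2^tj}-f_{2^tj'},\qquad z_{t,j}=Q_{2^tj+2^t-1+m}\,w_{t,j}.
$$
The intervals $(j',j]$ with $j$ of a given parity are disjoint, so $\sum_j\|w_{t,j}\|_2^2\leq2$. Since $w_{t,j}$ is centered and $\cF_{2^tj}$-measurable, \eqref{Contr} gives
\begin{equation}\label{zbound}
\sum_j\|z_{t,j}\|_2^2\leq2r_t^2.
\end{equation}
Let $j_t(k)=\lfloor(k+1)/2^t\rfloor-1$. Then
$$
j_0(k)=k,\qquad 2j_{t+1}(k)=j_t(k)',\qquad 2^tj_t(k)+2^t-1\leq k.
$$
As $\cF_0$ is trivial, $f_l=0$ for $l\leq0$. Thus $f_k=\sum_{t\geq0}w_{t,j_t(k)}$ is a finite telescoping sum, and by the tower property
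\begin{equation}\label{Chain}
Q_lf_k=\sum_{t\geq0}Q_lz_{t,j_t(k)}\qquad\text{for all }l\geq k+m.
\end{equation}
In particular, $\sup_k|g_k|\leq\sum_t\big(\sum_j\sup_l|Q_lz_{t,j}|^2\big)^{1/2}$. Doob's inequality for the reverse martingales $(Q_lz_{t,j})_l$ and \eqref{zbound} yield
$$
\Big\|\sup_k|g_k|\Big\|_2\leq2\sqrt2\sum_tr_t\leq\theta(m).
$$

Next, let $k_0<\dots<k_l$ and $\Delta_i=Q_{k_i+m}-Q_{k_{i+1}+m}$. Then
$$
g_{k_{i+1}}-g_{k_i}=Q_{k_{i+1}+m}(f_{k_{i+1}}-f_{k_i})-\Delta_if_{k_i}.
$$
By \eqref{Contr}, the squared norms of the first terms add up to at most $r_0^2$. The $\Delta_i$ are orthogonal projections with mutually orthogonal ranges. So by \eqref{Chain}, Minkowski's inequality and \eqref{zbound},
$$
\Big(\sum_i\|\Delta_if_{k_i}\|_2^2\Big)^{1/2}\leq\sum_t\Big(\sum_j\sum_i\|\Delta_iz_{t,j}\|_2^2\Big)^{1/2}\leq\sum_t\Big(\sum_j\|z_{t,j}\|_2^2\Big)^{1/2}\leq\sqrt2\sum_tr_t.
$$
Hence $\vn{g}\leq(1+\sqrt2)\sum_tr_t\leq\theta(m)$.
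\end{proof}

\subsection{Truncation levels and gaps}
For $y\in[1,\infty]$ let $b(y)=\inf\{x\geq0:N(x)\leq y\}$. The function $b$ is non-increasing, $b(\infty)=0$, and for $x\geq0$,
\begin{equation}\label{Quant}
x<b(y)\iff N(x)>y.
\end{equation}
We use the convention $1/0=\infty$, and we put $\xi^*=\max_j|\xi_j|$.

\begin{lemma}\label{Prof}
(i) $H=\sum_{u\geq0}b(1/\bar r(u))$ and $b(1)\leq\Gamma_2$.
\vskip0.1cm
(ii) $\|\xi^*\|_p\leq\Gamma_p$, and $\sum_j\bbE[\xi_j^2\bbI(|\xi_j|>b(y))]\leq y\Gamma_2^2$ for $1\leq y<\infty$.
\vskip0.1cm
(iii) An array whose rows have profiles $N_n$ satisfies \eqref{Lind} if and only if $\Gamma_2(N_n)=o(\sig_n)$.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{Quant}, since $L(y)$ is the number of integers $u\geq0$ with $y>1/\bar r(u)$. For (ii), note that $\bbP(\xi^*>x)\leq\min(1,N(x))$, and that the sum is at most
$$
\int_0^\infty2xN\big(\max(x,b(y))\big)dx\leq\int_0^\infty2x\min(y,N(x))dx\leq y\Gamma_2^2.
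$$
The ``if'' part of (iii) follows from (i) and from (ii) with $y=1$. The other part holds because $\Gamma_2(N_n)^2$ is at most $\ve^2\sig_n^2$ plus the sum in \eqref{Lind}.
\end{proof}

The next lemma provides one sequence of gaps which is optimal, up to a constant, for all truncation levels at once.

\begin{lemma}\label{Gaps}
For every $m\geq1$ there are integers $m_1,m_2,\ldots\geq m$, depending only on $r$ and $m$, such that with $\pi_0=1$ and $\pi_i=r(m_1)\cdots r(m_i)$,
$$
\sum_{i\geq1}m_i\sqrt{\pi_{i-1}}<\infty\qquad\text{and}\qquad\sum_{i\geq1}m_i\,b(1/\pi_{i-1})\leq4mH.
$$
\end{lemma}

\begin{proof}
For each $l\geq0$ take a list of integers which attains the minimum defining $\bar r(2^l)$, and multiply its entries by $m$. Let $(m_i)$ be the concatenation of these lists. The entries of list number $l$ add up to at most $m2^l$, and $\pi_{i-1}\leq\bar r(2^l)$ whenever $i$ comes after that list. So the first series is at most $m+m\sum_{l\geq1}2^l\bar r(2^{l-1})^{1/2}<\infty$.

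We claim that $\sum_im_i\bbI(y\pi_{i-1}>1)\leq4mL(y)$ for all $y\geq0$. This is clear for $y\leq1$. For $y>1$ choose $l$ with $L(y)\leq2^l<2L(y)$. Then only the lists $0,\dots,l$ contribute, and their total is at most $m2^{l+1}\leq4mL(y)$. Now take $y=N(x)$, integrate in $x$ and use \eqref{Quant}.
\end{proof}

\subsection{Proof of the martingale approximation \eqref{MartApp}}
Choose $m$ so that $\theta=\theta(m)$ satisfies $\theta<1$ and $\theta/(1-\theta)\leq\ve$, and take $(m_i)$ from Lemma \ref{Gaps}. Let $c_1=0$ and $c_{i+1}=c_i+(-1)^{i-1}m_i$. For $k\in\bbZ$ define
$$
\Pi_k^{(i)}=P_{k+c_i},\quad Y_k^{(i)}=\sum_{j\leq k+c_i}\xi_j\quad(i\text{ odd}),\qquad\quad
\Pi_k^{(i)}=Q_{k+c_i},\quad Y_k^{(i)}=\sum_{j\geq k+c_i}\xi_j\quad(i\text{ even}).
$$
Let $Z_k^{(i)}$ be the sum of the $m_i-1$ variables $\xi_j$ with $j$ strictly between $k+c_i$ and $k+c_{i+1}$. Then $S_n=Y_k^{(i)}+Z_k^{(i)}+Y_k^{(i+1)}$, and therefore
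$$
Y_k^{(i)}=\Pi_k^{(i)}\big(S_n-Z_k^{(i)}\big)-\Pi_k^{(i)}Y_k^{(i+1)}.
$$
Put $A_k^{(i)}=\Pi_k^{(1)}\cdots\Pi_k^{(i)}$. By \eqref{Contr},
\begin{equation}\label{Anorm}
\|A_k^{(i)}X\|_2\leq\pi_{i-1}\|X\|_2\qquad\text{for every centered }X\in L^2.
\end{equation}
We have $Y_k^{(1)}=S_k$, $\|Y_k^{(i)}\|_2\leq\sum_j\|\xi_j\|_2$ and $\pi_i\to0$. Iterating, we obtain the $L^2$-convergent expansion
\begin{equation}\label{Expansion}
S_k-P_kS_n=\sum_{i\geq2}(-1)^{i-1}A_k^{(i)}S_n-\sum_{i\geq1}(-1)^{i-1}A_k^{(i)}Z_k^{(i)}.
\end{equation}

\subsubsection*{\textbf{The terms containing $S_n$}}
Up to a shift of the index, $k\mapsto\Pi_k^{(i)}S_n$ is a forward sequence for odd $i$ and a backward sequence for even $i$. Its increments are orthogonal, so its variation norm is at most $\|S_n\|_2$. The successive applications of $\Pi_k^{(i-1)},\dots,\Pi_k^{(1)}$ are, again up to shifts, the operations in Proposition \ref{Key} with the gaps $m_{i-1},\dots,m_1\geq m$. Each of them turns a forward sequence into a backward one, or vice versa. Using the first estimate of the proposition $i-2$ times and then the second one, we get
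\begin{equation}\label{Part1}
\Big\|\max_k|A_k^{(i)}S_n|\Big\|_2\leq\theta^{i-1}\|S_n\|_2,\qquad i\geq2.
\end{equation}

\subsubsection*{\textbf{The terms containing the gaps}}
Fix $i$ with $\pi_{i-1}>0$; the other terms vanish by \eqref{Anorm}. Let $b_i=b(1/\pi_{i-1})$, and let $\tilde Z_k$ be defined like $Z_k^{(i)}$ with
$$
\tilde\xi_j=\xi_j\bbI(|\xi_j|>b_i)-\bbE[\xi_j\bbI(|\xi_j|>b_i)]
$$
in place of $\xi_j$. Since $\xi_j$ is centered, $|\xi_j-\tilde\xi_j|\leq2b_i$. Conditional expectations do not increase the $L^\infty$-norm, so $|A_k^{(i)}(Z_k^{(i)}-\tilde Z_k)|\leq2m_ib_i$ for all $k$. Each $\tilde Z_k$ has fewer than $m_i$ summands, and each $\tilde\xi_j$ occurs for fewer than $m_i$ values of $k$. Thus, by \eqref{Anorm} and Lemma \ref{Prof} (ii),
$$
\sum_k\|A_k^{(i)}\tilde Z_k\|_2^2\leq\pi_{i-1}^2m_i^2\sum_j\|\tilde\xi_j\|_2^2\leq\pi_{i-1}m_i^2\Gamma_2^2.
$$
It follows that
\begin{equation}\label{Part2}
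\Big\|\max_k|A_k^{(i)}Z_k^{(i)}|\Big\|_2\leq2m_ib_i+m_i\sqrt{\pi_{i-1}}\,\Gamma_2.
\end{equation}
Combining \eqref{Expansion}, \eqref{Part1}, \eqref{Part2} and Lemma \ref{Gaps}, we conclude that
$$
\Big\|\max_k|S_k-P_kS_n|\Big\|_2\leq\ve\|S_n\|_2+8mH+\Gamma_2\sum_im_i\sqrt{\pi_{i-1}},
$$
which proves \eqref{MartApp}.\qed

\section{Proofs of the maximal inequality and the functional CLTs}

\subsection{Proof of the maximal inequality \eqref{MaxIneq}}
We keep the notation of Section \ref{Sec Alt}. Let $R=\max_{i,j}|S_j-S_i|$ be the range of the partial sums. The following lemma uses the stopping time argument of Hoffmann-J{\o}rgensen \cite{HJ}, which was adapted to $\phi$-mixing sequences by Peligrad \cite{Pel85}. Here Proposition \ref{Key} takes the place of $\phi$-mixing.

\begin{lemma}\label{HJ}
For all $x>0$ and $m\geq1$,
$$
\bbP(R>3x)\leq\bbP(R>x)\big(\bbP(R>x)+\theta(m)\big)+\bbP(m\xi^*>x).
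$$
\end{lemma}

\begin{proof}
Let $q=\bbP(R>x)$. Let $\tau$ be the first $k$ for which the range of $(S_j)_{j\leq k}$ exceeds $x$, so that $\bbP(\tau<\infty)=q$. Let $B_k\in\cG_k$ be the event that the range of $(S_j)_{j\geq k-1}$ exceeds $x$. These events decrease and have probability at most $q$. Hence the backward sequence $f_k=\bbI_{B_k}-\bbP(B_k)$ satisfies $\vn{f}\leq\sqrt q$.

Suppose that $R>3x$ and $m\xi^*\leq x$. Then $\tau<\infty$, and the range of $(S_j)$ is at most $x$ on each of $(-\infty,\tau-1]$ and $[\tau-1,\tau+m-1]$. So $B_{\tau+m}$ occurs. By the Cauchy--Schwarz inequality and Proposition \ref{Key},
$$
\sum_k\bbP(\{\tau=k\}\cap B_{k+m})=\sum_k\bbE\big[\bbI(\tau=k)\big(\bbP(B_{k+m})+P_kf_{k+m}\big)\big]
\leq q^2+\sqrt q\,\Big\|\sup_k|P_kf_{k+m}|\Big\|_2\leq q^2+\theta(m)q.
$$
The lemma follows.
\end{proof}

By \eqref{MartApp} and Doob's inequality, $\|R\|_2\leq C_r(\|S_n\|_2+H+\Gamma_2)$. We may assume that $\Gamma_p<\infty$, and then $R\leq n\xi^*$ belongs to $L^p$. Choose $m$ with $\theta(m)\leq3^{-p}/4$, and put $x_0=2\cdot3^{p/2}\|R\|_2$, so that $\bbP(R>x)\leq3^{-p}/4$ for $x>x_0$. Lemma \ref{HJ} gives
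$$
\|R\|_p^p=3^p\int_0^\infty px^{p-1}\bbP(R>3x)dx\leq(3x_0)^p+\tfrac12\|R\|_p^p+(3m\Gamma_p)^p.
$$
Since $\max_k|S_k|\leq R$ and $\Gamma_2\leq\Gamma_p$, this proves \eqref{MaxIneq}, and Theorem \ref{MaxThm} follows.\qed

\subsection{Proof of sufficiency in Theorem \ref{Main}}\label{Suff}
Assume (1) and consider an admissible array. Both $H$ and $\Gamma_2$ scale linearly with the row, so we may suppose that $\sig_n=1$. Let $M_{k,n}=\bbE[S_n|\xi_{1,n},\dots,\xi_{k,n}]$. By Lemma \ref{Prof} (ii), and by \eqref{MartApp} with arbitrarily small $\ve$,
\begin{equation}\label{Small}
\Big\|\max_j|\xi_{j,n}|\Big\|_2\to0,\qquad\Big\|\max_k|S_{k,n}-M_{k,n}|\Big\|_2\to0.
\end{equation}
The definition of $v_n$ gives $\sqrt t\leq\|W_n(t)\|_2\leq\sqrt t+\max_j\|\xi_{j,n}\|_2$. Hence $\bbE[W_n(t)^2]\to t$ and $\bbE[M_{v_n(t),n}^2]\to t$. By the orthogonality of martingale increments and \eqref{Small},
\begin{equation}\label{Incr}
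\|M_{v_n(t),n}-M_{v_n(s),n}\|_2^2\to t-s\quad(s\leq t),\qquad\|S_n-W_n(1)\|_2\to0.
\end{equation}
It is therefore enough to prove the functional CLT.

\subsubsection*{\textbf{Tightness}}
Let $R_n(s,t)$ be the range of $S_{k,n}$ over $v_n(s)\leq k\leq v_n(t)$. Doob's inequality, \eqref{Small} and \eqref{Incr} show that $\limsup_n\|R_n(s,t)\|_2\leq4\sqrt{t-s}$. Apply Lemma \ref{HJ} to this segment of the row, let $n\to\infty$, and then let $m\to\infty$. We get
$$
\limsup_n\bbP(R_n(s,t)>3x)\leq256(t-s)^2x^{-4}.
$$
Dividing $[0,1]$ into $l$ equal intervals, we deduce that
$$
\limsup_n\bbP\Big(\sup_{|t-s|\leq1/l}|W_n(t)-W_n(s)|>6x\Big)\leq256\,l^{-1}x^{-4}.
$$
Since also $W_n(0)\to0$ in $L^2$, the sequence $(W_n)$ is tight and all its limit points have continuous paths \cite[Theorem 15.5]{Bil}.

\subsubsection*{\textbf{Uniform integrability}}
Let $R_n$ be the range of all the partial sums of the $n$-th row. As above, $\limsup_n\|R_n\|_2\leq4$. By Lemma \ref{HJ}, for $a>0$,
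$$
\bbE[(R_n^2-9a^2)_+]=9\int_a^\infty2x\,\bbP(R_n>3x)dx\leq9\big(\bbP(R_n>a)+\theta(m)\big)\bbE[R_n^2]+9m^2\bbE\big[\max_j\xi_{j,n}^2\big].
$$
Letting $n\to\infty$ and then $m\to\infty$, we obtain $\limsup_n\bbE[(R_n^2-9a^2)_+]=O(a^{-2})$. So $(R_n^2)$ is uniformly integrable, and hence so is $(W_n(t)^2)$ for each $t$.

\subsubsection*{\textbf{Identification of the limit}}
Let $W$ be a limit point. By uniform integrability, $\bbE[W(t)]=0$ and $\bbE[W(t)^2]=t$. If $s<t$, then $v_n(t)-v_n(s)\to\infty$ by \eqref{Small} and \eqref{Incr}. As $\rho(m)\to0$, the increments of $W$ over finitely many disjoint closed intervals are independent, and by continuity $W$ has independent increments. A continuous process with these properties is a standard Brownian motion \cite[Theorem 19.1]{Bil}. Thus (1) implies (2) and (3).\qed

\subsection{Proofs of Theorem \ref{IntroThm} and of Corollary \ref{IntroCor} (i), (ii)}
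Take $r(1)=1$ and $r(k)=\rho(k)$ for $k\geq2$, let $s_n=\sig_n$, and let $N_n$ be the profile of the $n$-th row. Theorem \ref{IntroThm} follows from Section \ref{Suff}, Lemma \ref{Prof} (iii) and \eqref{Llog}.

In case (i) of the corollary we have $N_n(x)\leq C(\sig_n/x)^p$. Also, $L(N_n(x))=0$ for $x\geq\Gamma_2(N_n)$ by Lemma \ref{Prof} (i). Therefore
$$
\sig_n^{-1}H(N_n)\leq C_r\int_0^{\Gamma_2(N_n)/\sig_n}\ln(1+Cx^{-p})dx\to0.
$$
In case (ii) we have $\Gamma_2(N_n)\leq K_n$ and $H(N_n)\leq C_rK_n\ln(1+n)$. In both cases Section \ref{Suff} applies.\qed

\section{Proofs of the converse results}

\subsection{Rare blocks}
In both constructions a row consists of independent copies of a random vector which is rarely non-zero, followed by zeros.

\begin{lemma}\label{Rare}
Let $\eta=(\eta_1,\dots,\eta_\ell)$ be a random vector with $\bbP(\eta\neq0)\leq\delta\leq\frac12$, and let $m\geq1$ and $\kappa\geq0$. Suppose that whenever $1\leq k\leq\ell-m$, the vectors $U=(\eta_j)_{j\leq k}$ and $V=(\eta_j)_{j\geq k+m}$ satisfy
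\begin{equation}\label{Kappa}
\bbE\big[|f(U)g(V)|\,\bbI(U\neq0,V\neq0)\big]\leq\kappa\|f(U)\|_2\|g(V)\|_2
\end{equation}
for all square integrable $f(U)$ and $g(V)$. Then a concatenation of independent copies of $\eta$ has $\rho(m)\leq2(\kappa+\delta)$. If $m\geq\ell$, it has $\rho(m)=0$.
\end{lemma}

\begin{proof}
To bound $\cov(f(U),g(V))$ we may subtract constants and assume that $f(0)=g(0)=0$. Then $|\bbE f(U)|\leq\sqrt\delta\,\|f(U)\|_2$, so $\|f(U)\|_2^2\leq2\var(f(U))$, and the same holds for $g$. By \eqref{Kappa}, $|\cov(f(U),g(V))|\leq(\kappa+\delta)\|f(U)\|_2\|g(V)\|_2$. Hence $\rho(\sig(U),\sig(V))\leq2(\kappa+\delta)$.

The passage to a concatenation is a standard fact, due to Cs\'aki and Fischer, and here is the argument. At most one block meets both sides of a given gap. Take a function of each side and condition on all the other blocks. The two conditional means are independent, so the covariance equals the expected conditional covariance. The bound for one block and the Cauchy--Schwarz inequality now give the claim. If $m\geq\ell$, no block meets both sides.
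\end{proof}

\subsection{Proof of necessity in Theorem \ref{Main}}

\begin{proposition}\label{Conv}
Let $r$, $s_n$ and $N_n$ be as in Theorem \ref{Main}, and let $c>0$. There is $\lambda\geq1$ with the following property. For all large $n$ such that $H(N_n)\geq cs_n$, there is a row of $n$ symmetric random variables which is dominated by $N_n$ and satisfies $\rho\leq r$, $\sig_n=s_n$ and $S_n/s_n\in\lambda^{-1/2}\bbZ$. Moreover, $\bbP(\xi_{1,n}=\dots=\xi_{n,n}=0)>0$ and $\bbP(S_{k,n}=0)\geq\frac34e^{-2\lambda}$ for every $k$.
\end{proposition}

\begin{proof}
If $r$ vanishes somewhere, then $H(N_n)=o(s_n)$ by Example \ref{Ex} (4), and there is nothing to prove. So let $r>0$. Choose $D_0$ with $r(D_0)\leq1/128$, and set
$$
D=D_0+6,\qquad a_d=1/\bar r(Dd)\quad(d\geq0),\qquad\lambda=\max\big(1,(3D/c)^2\big).
$$
Then $a_0=1$, and the submultiplicativity of $\bar r$ gives
\begin{equation}\label{ad}
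a_{d+e}\geq a_da_e,\qquad a_d\geq128^d\,r(3d)^{-2}\quad(d\geq1).
\end{equation}

\subsubsection*{\textbf{The steps}}
Write $N=N_n$, let $b$ be as in \eqref{Quant}, and put $h=2\sum_{l\geq1}b(\lambda a_{3l})$. Fix $l_0\geq0$ with $a_{3l_0}\geq\lambda$. Since $a_{3(l+l_0)}\geq\lambda a_{3l}$, Lemma \ref{Prof} (i) yields
\begin{equation}\label{Height}
H(N)\leq3D\sum_{l\geq0}b(a_{3l})\leq3D\big((l_0+1)\Gamma_2(N)+h/2\big).
\end{equation}
As $\Gamma_2(N_n)=o(s_n)$, for all large $n$ with $H(N_n)\geq cs_n$ we get $h\geq cs_n/(3D)$, and so $\sqrt\lambda\,h\geq s_n$. In particular $h>0$, so the largest integer $K$ with $\lambda a_{3K}<N(0)$ is at least $1$. Define
$$
\beta_i=b\big(\lambda a_{3(K+1-i)}\big),\qquad1\leq i\leq K.
$$
Then $0<\beta_1\leq\dots\leq\beta_K$ and $2\sum_i\beta_i=h$.

\subsubsection*{\textbf{The blocks}}
For $1\leq j\leq K$, $0\leq s\leq2(K-j)$ and $\epsilon=\pm1$, the \emph{excursion} $(j,s,\epsilon)$ is the vector of length $2K$ which vanishes outside the positions $s+1,\dots,s+2j$, and in these positions equals
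$$
\epsilon(\beta_1,\dots,\beta_j,-\beta_j,\dots,-\beta_1)\ \text{ if }j<K,\qquad\quad\epsilon(\beta_1,\dots,\beta_K,\beta_K,\dots,\beta_1)\ \text{ if }j=K.
$$
Let $M=\lceil\lambda a_{2K}\rceil$ and $q=\lambda/M\leq1/a_{2K}$. Let $\eta$ be the excursion $(j,s,\epsilon)$ with probability $qa_{K-j}/2$, and the zero vector otherwise. This makes sense, because by \eqref{ad},
\begin{equation}\label{delta}
\delta:=\bbP(\eta\neq0)=q\sum_{d<K}(2d+1)a_d\leq K^2a_K/a_{2K}\leq K^2/a_K\leq r(2K)/4.
\end{equation}
We concatenate $M$ independent copies of $\eta$. The total length is $2KM\leq4K\lambda a_{2K}\leq\lambda a_{3K}<N(0)\leq n$, and we complete the row with zeros.

The sum of a block equals $\pm h$ with probability $q/2$ each, and equals $0$ otherwise. Hence $S_n\in h\bbZ$ and $\var(S_n)=\lambda h^2$. The whole row vanishes with probability $(1-\delta)^M>0$. A partial sum vanishes if all the complete blocks in it have zero sum and the incomplete block, if any, is zero. This has probability at least $(1-q)^M(1-\delta)\geq\frac34e^{-2\lambda}$.

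\subsubsection*{\textbf{The tails}}
No entry exceeds $\beta_K$ in modulus. Let $0\leq x<\beta_K$, let $i$ be the first index with $\beta_i>x$, and put $l=K+1-i$. By \eqref{Quant}, $N(x)>\lambda a_{3l}$. An excursion with $j=K-d$ has at most $2l$ entries of modulus greater than $x$, and it has none if $d\geq l$. Therefore
$$
\sum_{k=1}^n\bbP(|\xi_{k,n}|>x)\leq2l\,Mq\sum_{d<l}(2d+1)a_d\leq2\lambda l^3a_l\leq\lambda a_{3l}<N(x).
$$

\subsubsection*{\textbf{The mixing coefficients}}
Since $r(1)=1$, we only need to consider $2\leq m<2K$. Let $k$, $U$ and $V$ be as in Lemma \ref{Rare}, and put $e=\lfloor m/2\rfloor$. On the event $\{U\neq0,V\neq0\}$, the vector $\eta$ is an excursion $(j,s,\epsilon)$ with $x=k-s\geq1$ non-zero entries in $U$ and $y\geq1$ non-zero entries in $V$, where $x+y+m-1=2j$. Split this event into $E_1$, where $x\leq y$, and $E_2$, where $x>y$.

On $E_1$ we have $j\geq x+e$, and $U=(0,\dots,0,\epsilon\beta_1,\dots,\epsilon\beta_x)$ determines $s$ and $\epsilon$. The shorter excursion $(x,s,\epsilon)$ produces the same value of $U$. Thus, for each such value,
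$$
\bbP(E_1|U)\leq\sum_{j=x+e}^K\frac{a_{K-j}}{a_{K-x}}\leq\sum_{d\geq e}\frac1{a_d}\leq\frac2{a_e}.
$$
On $E_2$ we have $j\geq y+e$, and $V$ determines the position and the sign of the last non-zero entry. For each $j$ there is at most one excursion with these data, and the one with $j=y$ produces the same value of $V$. So $\bbP(E_2|V)\leq2/a_e$ as well.

By the Cauchy--Schwarz inequality,
$$
\bbE\big[|f(U)g(V)|\bbI_{E_1}\big]\leq\big(\bbE[f(U)^2\bbP(E_1|U)]\big)^{1/2}\|g(V)\|_2,
$$
and similarly for $E_2$. Hence \eqref{Kappa} holds with $\kappa=2\sqrt{2/a_e}\leq r(3e)/4\leq r(m)/4$, where we used \eqref{ad} and $m\leq3e$. Lemma \ref{Rare} and \eqref{delta} give $\rho(m)\leq r(m)$.

Finally, multiply the row by $s_n/(\sqrt\lambda\,h)\leq1$. This preserves the domination by $N_n$ and the mixing coefficients, and it gives $\sig_n=s_n$ and $S_n/s_n\in\lambda^{-1/2}\bbZ$.
\end{proof}

If condition (1) of Theorem \ref{Main} fails, then $H(N_n)\geq cs_n$ for some $c>0$ and infinitely many $n$. Proposition \ref{Conv} provides an admissible array in which both $S_n$ and $W_n(1)$ vanish with probability bounded away from $0$. So (2) and (3) fail, and the proof of Theorem \ref{Main} is complete.\qed

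\begin{remark}\label{SharpMax}
Let $r>0$ be a rate and let $N$ be a profile with $H(N)>3D\Gamma_2(N)$. Run the construction with $\lambda=1$ and $l_0=0$, omit the final rescaling, and let the excursions with $j=K$ return to zero like the others. The bounds on the tails and on $\rho$ are unchanged. Now $S_n=0$, while by \eqref{Height},
$$
\max_k|S_k|=h/2\geq H(N)/(3D)-\Gamma_2(N)
$$
with probability at least $1-(1-1/M)^M\geq\frac12$. So the order of the term $H(N)$ in Theorem \ref{MaxThm} is optimal.
\end{remark}

\subsection{Proof of the last assertion of Corollary \ref{IntroCor}}
Apply Proposition \ref{Conv} with $r(k)=e^{-c(k-1)}$, $N_n=n\bbI_{[0,1)}$ and $s_n=3B\ln n$. By Example \ref{Ex}, $H(N_n)/s_n$ is bounded away from $0$, so we get a row for every large $n$. Concatenate independent rows of lengths $n_l=2^{2^l}$, for all large $l$, into one sequence. As in the proof of Lemma \ref{Rare}, it satisfies $\rho\leq r$. The $l$-th row ends at a time $t_l\leq2n_l$. For $t_l\leq n\leq t_{l+1}$ we have $n\leq n_l^3$, and so $\sig_n\geq s_{n_l}\geq B\ln n$.

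Write $S_{t_l}/\sig_{t_l}=X_l+X_l'$, where $X_l$ is the contribution of the $l$-th row. These two variables are independent, with $\var(X_l)\to\frac34$ and $\var(X_l')\to\frac14$. Along a subsequence they converge in distribution to independent variables $X$ and $X'$, where $X$ takes values in a lattice and $\var(X')\leq\frac14$. If $X+X'$ were standard normal, then by Cram\'er's decomposition theorem $X$ would be normal, and hence constant. This would force $\var(X')=1$, a contradiction.\qed

\subsection{Proof of Theorem \ref{RateThm}}
Consider the binary tree of height $T$, with leaves $1,\dots,2^T$ from left to right, so that a vertex of height $t$ has $2^t$ leaves below it. Let $M=\lceil4/r(2^T)\rceil$ and $\ve_t=r(2^t)/240$. We occupy the root with probability $1/M$. Independently of each other, the occupied vertices then act as follows. A vertex of height $t\geq1$ occupies both of its children with probability $\ve_t$, and otherwise it occupies one child, chosen uniformly. Let $\eta$ be the indicator vector of the occupied leaves, multiplied by an independent symmetric sign.

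Let $m<2^T$, let $k$, $U$ and $V$ be as in Lemma \ref{Rare}, and put $\ve=r(m)/240$. Let $w_{t_0},\dots,w_T$ be the common ancestors of the leaves $k$ and $k+m$, indexed by height. Since $2^{t_0}>m$, we have $\ve_t\leq\ve$ for $t\geq t_0$. Let $I$ be the least $t\geq t_0$ such that some occupied leaf $\leq k$ lies below $w_t$, with $I=\infty$ if there is none. Define $J$ in the same way using the leaves $\geq k+m$. Then $I$ is a function of $U$, $J$ is a function of $V$, and $\{U\neq0,V\neq0\}=\{I,J<\infty\}$. We claim that for $t_0\leq i,j\leq T$,
\begin{equation}\label{Tree}
\bbP(J=j\,|\,U)\leq6\ve(2/3)^{(i-j)_+}\qquad\text{on }\{I=i\}.
\end{equation}
Note first that, given that the left child of $w_t$ is occupied, its right child is occupied with probability $2\ve_t/(1+\ve_t)\leq2\ve$. This is so independently of the sign and of all the vertices outside the subtree of the right child.

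Suppose that $j\geq i$. The event $J=j$ is possible only if the leaf $k$ lies below the left child of $w_j$, and it requires the right child to be occupied. In that case $U$ involves no leaves below the right child, and the left child is occupied on $\{I=i\}$. So the probability in \eqref{Tree} is at most $2\ve$.

Suppose that $j<i$. Then $I=i$ is possible only if $w_{i-1}$ is the right child of $w_i$. In that case $\{I=i\}=F_1\cap F_2$, where $F_1$ is the event that some leaf below the left child of $w_i$ is occupied, and $F_2$ is the event that no leaf $\leq k$ below $w_{i-1}$ is occupied. Let $\cH$ be generated by the sign and by the states of the vertices outside the subtree of $w_{i-1}$. On $F_1\in\cH$ we have $\bbP(F_2|\cH)\geq1-2\ve\geq\frac12$. A given child of an occupied vertex is occupied with probability at most $2/3$, and $J=j$ requires $w_j$ to be occupied. So $\bbP(J=j|\cH)\leq2\ve(2/3)^{i-1-j}$ on $F_1$. On $F_2$ the vector $U$ coincides with an $\cH$-measurable one, and dividing the two bounds proves \eqref{Tree}.

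By symmetry, $\bbP(I=i\,|\,V)\leq6\ve(2/3)^{(j-i)_+}$ on $\{J=j\}$. The Cauchy--Schwarz inequality now gives
$$
\bbE\big[|f(U)g(V)|\,\bbI(I=i,J=j)\big]\leq6\ve(2/3)^{|i-j|/2}\,\|f(U)\bbI(I=i)\|_2\,\|g(V)\bbI(J=j)\|_2.
$$
We sum over $i$ and $j$, using $\sum_{d\in\bbZ}(2/3)^{|d|/2}<10$, and obtain \eqref{Kappa} with $\kappa=60\ve=r(m)/4$. Also, $\bbP(\eta\neq0)=1/M\leq r(m)/4$. By Lemma \ref{Rare}, the concatenation of $M$ independent copies of $\eta$ satisfies $\rho\leq r$.

For the $n$-th row take the largest $T$ with $M2^T\leq n$ and complete the row with zeros (the finitely many rows for which there is no such $T$ are taken to be zero). Then $T\to\infty$ with $n$. Given that the root is occupied, the number of occupied leaves has mean $\mu_n=\prod_{t=1}^T(1+\ve_t)$, and $\mu_n\to\infty$ because $\sum_tr(2^t)=\infty$. Its conditional second moment equals $\sig_n^2$. Thus
$$
\sum_j\var(\xi_{j,n})=\sum_j\bbP(\xi_{j,n}\neq0)=\mu_n\leq\sig_n.
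$$
Conditions \eqref{Lind} and \eqref{VarCond} follow, and the integral in \eqref{LogCond} equals $\ln(1+\mu_n)=o(\sig_n)$. Finally, $\bbP(S_n=0)\geq(1-1/M)^M\geq\frac14$.\qed

\end{document}
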